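# The serial capacitated economic lot-sizing problem with non-speculative costs and stationary capacities has exponent Θ(L²) under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study serial lot-sizing over $T$ periods and $L$ levels, where each level has its own stationary capacity and the costs are non-speculative with respect to the transfer. For fixed $L$ we give an exact $O(T^e)$ algorithm with $e\le 1+L(L+1)/2$, which does not require concave costs. It improves the $O(T^{3L})$ bound stated by Piñeyro, Viera and Cancela when $L\le4$, and for every $L$ when there are at most three distinct capacities. We also prove that, under the Exponential Time Hypothesis, there is a constant $\eta>0$ such that no $O(T^{\eta L^2})$ algorithm exists for any sufficiently large fixed $L$. This holds even with stationary set-up costs and linear, time-varying holding costs. Under that hypothesis our exponent is optimal up to a constant factor, and the bound $O(T^{3L})$ cannot hold for all $L$.

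***Keywords:*** Capacitated Economic Lot-Sizing Problem; Serial Supply Chain; Computational Complexity.

## 1. Introduction

In the Serial Capacitated Economic Lot-Sizing Problem (SCLSP), a single product passes through $L$ levels, from a producer to a customer whose demand is known for $T$ periods. Each level can produce or ship a limited quantity per period and can keep stock. Backlogging is forbidden, and the total activity and holding cost is to be minimized.

Piñeyro, Viera and Cancela [16] considered the case in which each level has a stationary capacity and postponing an activity does not increase the cost. Their main result states that this case is solvable in $O(T^{3L})$ time. We keep these two assumptions and determine how the exponent depends on $L$.

Our first result is an algorithm. Let $\kappa_j$ be the number of distinct capacities among the $j$ levels closest to the customer. For fixed $L$, Theorem 1 solves the problem in $O(T^e)$ time, where
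$$e=1+\kappa_1+\dots+\kappa_L\le 1+L(L+1)/2 .$$
For $L=1,2,3,4$ the exponent is at most $2,4,7,11$, in place of $3,6,9,12$. With at most three distinct capacities and $L\ge2$, it is at most $3L-2$.

For five or more levels with many distinct capacities, our exponent can exceed $3L$. Our second and main result shows that this is unavoidable for large $L$. By Theorem 2, the Exponential Time Hypothesis (ETH) forces the exponent to be $\Omega(L^2)$. Moreover, the problem is NP-hard when $L$ is part of the input. Thus, under ETH, the bound of [16] is false for large $L$. Section 5.1 identifies the gap in its derivation.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 describes a dominant class of solutions, on which the algorithm of Section 5 is built. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Literature Review

The single-level problem is NP-hard for time-varying capacities (Florian et al. [6]; Bitran and Yanasse [2]). For a stationary capacity and concave costs, Florian and Klein [5] solved it in $O(T^4)$ time. Chung and Lin [3] obtained $O(T^2)$ for nonincreasing set-up and unit costs and nondecreasing capacities. Writing cumulative production as a cumulative demand plus a combination of capacities is a classical device, recently systematized for one level by Mehiri et al. [15]. We use it as well.

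For serial chains with a stationary capacity only at the producer, van Hoesel et al. [17] gave an $O(LT^{2L+3})$ algorithm, which Hwang et al. [9] improved to $O(LT^8)$. Polynomial algorithms for two capacitated stages appear in Kaminsky and Simchi-Levi [11] and in Kulkarni and Bansal [13]. Goisque and Rapine [8] solved the two-level problem with equal capacities and non-speculative fixed-charge costs in $O(T^3)$ time. They also treated any number of levels with identical capacities and batch sizes [7]. For one level, and for two levels with equal capacities, our bound only recovers the exponents of [3] and [8].

To our knowledge, the best bound proved for arbitrary level-dependent capacities is that of Ahmed et al. [1, Theorem 3.1], which allows general concave costs. Applied to a grid with $L+1$ rows, it gives the exponent $4\kappa_LL+4L+1$, which can reach $4L^2+4L+1$. Under non-speculative costs, our exponent is at most $\kappa_LL+1$. The hardness results of [1] use time-varying capacities, or supplies and demands at intermediate levels, so they do not apply here. We know of no earlier lower bound on the exponent for our setting.

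## 3. Problem Statement

Let $D_t\ge0$ be the demand in period $t$ and $C^\ell>0$ the capacity of level $\ell$. Let $x^\ell_t$ and $y^\ell_t$ be the activity quantity and the inventory of level $\ell$ in period $t$, with cost functions $f^\ell_t$ and $h^\ell_t$. Writing $x^{L+1}_t=D_t$, the problem is
$$\min\sum_{\ell=1}^L\sum_{t=1}^T\{f^\ell_t(x^\ell_t)+h^\ell_t(y^\ell_t)\}$$
subject to, for all $\ell$ and $t$,
$$y^\ell_t=y^\ell_{t-1}+x^\ell_t-x^{\ell+1}_t,\qquad y^\ell_0=y^\ell_T=0,\qquad 0\le x^\ell_t\le C^\ell,\qquad y^\ell_t\ge0. \tag{1}$$
We assume that (1) is feasible. The condition $y^\ell_T=0$ is implicit in [16]. It causes no loss for nondecreasing costs, because cumulative quantities can be truncated at the total demand.

A *transfer* moves an amount $\varphi>0$ of the activity of one level from a period $k$ to a later period $t$. The costs are *non-speculative with respect to the transfer* if a feasible transfer does not increase the total cost in either of these cases:

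- **(N1)** $x^\ell_t=0$ and $\varphi=x^\ell_k$;
- **(N2)** $x^\ell_t>0$.

These are conditions (7.1) and (7.2) of [16]. We do not assume concavity.

From now on we reverse both time and the order of the levels. *Station* $j$ is level $\ell=L+1-j$, and its capacity is $c_j=C^\ell$. Put
$$Y^0_t=D_{T-t+1}+\dots+D_T,\qquad Y^j_t=x^\ell_{T-t+1}+\dots+x^\ell_T .$$
Then (1) becomes
$$Y^j_0=0,\qquad 0\le Y^j_t-Y^j_{t-1}\le c_j,\qquad Y^j_t\le Y^{j-1}_t,\qquad Y^j_T=Y^0_T. \tag{2}$$
We say that station $j$ *serves* $Y^j_t-Y^j_{t-1}$ units in period $t$, and that it is *active* if this amount is positive. Its *queue* $Y^{j-1}_t-Y^j_t$ equals the inventory $y^\ell_{T-t}$. A transfer now moves service to an earlier period.

## 4. The structure of the optimal solutions

Let $Q^j_t=Y^{j-1}_t-Y^j_{t-1}$ be the amount available to station $j$ in period $t$. A solution is *prompt* if it obeys the following rule for all $j$ and $t$:
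$$\text{station } j \text{ serves } c_j \text{ if } Q^j_t\ge c_j,\text{ and serves } 0 \text{ or } Q^j_t \text{ otherwise.} \tag{3}$$
In forward time, such solutions consist of the ascending capacity constrained sequences of [16], with full lots placed as late as possible. The next statement is essentially their dominance property. We include a proof, which does not use concavity.

**Proposition 1.** If the costs are non-speculative with respect to the transfer, then some optimal solution is prompt. In particular, some optimal solution is integral when demands and capacities are integers.

**Proof.** Take a feasible solution. Process the stations in increasing order, and the periods of each station in increasing order.

Suppose that station $j$ violates (3) in period $t$ by serving $x$. Then $x<\min\{Q^j_t,c_j\}$, so the queue is positive and the station has a next active period $k>t$. Let $x'$ be the amount served in $k$. The queue is at least $Q^j_t-x$ in periods $t,\dots,k-1$. Hence we can transfer
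$$\varphi=\min\{x',\ \min\{Q^j_t,c_j\}-x\}$$
from $k$ to $t$. The later stations remain feasible because $Y^j$ only increases.

If $x=0$, the violation means that $Q^j_t\ge c_j$, so $\varphi=x'$ and (N1) applies. Otherwise (N2) applies. Each transfer either establishes (3) at $(j,t)$ or makes $k$ inactive, and it does not affect the pairs already processed. After finitely many transfers we reach a prompt solution of no greater cost.

There are finitely many prompt solutions, and rule (3) preserves integrality. ■

Let $\mathcal C_j$ be the set of the $\kappa_j$ distinct values among $c_1,\dots,c_j$. Define the fastest possible schedule by
$$\hat Y^0_t=Y^0_t,\qquad \hat Y^j_0=0,\qquad \hat Y^j_t=\min\{\hat Y^{j-1}_t,\ \hat Y^j_{t-1}+c_j\}.$$

**Proposition 2.** Suppose that rule (3) is followed in periods $1,\dots,t$. Then, for every station $j$:

(a) $Y^j_t=Y^0_s+\sum_{c\in\mathcal C_j}k_c\,c$ for some integers $s,k_c\in[0,t]$;

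(b) $\hat Y^j_t-(c_1+\dots+c_j)<Y^j_t\le\hat Y^j_t$.

**Proof.** By (3), $Y^j_t$ equals $Y^j_{t-1}$, $Y^j_{t-1}+c_j$ or $Y^{j-1}_t$. Part (a) and the upper bound in (b) follow by induction on $t$ and $j$.

For the lower bound, let $u\le t$ be the last period, possibly $0$, at whose end the queue of station $j$ is below $c_j$. The station serves $c_j$ in each of the periods $u+1,\dots,t$. By induction on $j$,
$$Y^j_t>Y^{j-1}_u-c_j+(t-u)c_j\ge\hat Y^{j-1}_u+(t-u)c_j-(c_1+\dots+c_j).$$
Finally, $\hat Y^j_t\le \hat Y^j_u+(t-u)c_j\le\hat Y^{j-1}_u+(t-u)c_j$. ■

## 5. The algorithm for the SCLSP

The algorithm advances all stations together, one period at a time. With each value $Y^j_t$ it stores a *label* $(s,(k_c))$ as in Proposition 2(a). Labels are updated as follows:

- a station that serves nothing keeps its label;
- a station that serves $c_j$ increases $k_{c_j}$ by one;
- a station that serves $Q^j_t<c_j$ copies the new label of station $j-1$, where the label of $Y^0_t$ has $s=t$ and all $k_c=0$.

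Let $c^*=\max\mathcal C_j$. The *key* of station $j$ is its label with $k_{c^*}$ reduced modulo $j$. The key of a vector $Y_t=(Y^1_t,\dots,Y^L_t)$ is the list of its $L$ station keys.

```
Table_0 = {the zero vector, with zero labels and cost 0};
For t = 1,...,T {
  For each entry of Table_(t-1) {
    For each way of applying rule (3) to stations 1,...,L in turn {
      Compute the new vector, its labels and its accumulated cost;
      Store it in Table_t under its key, unless a cheaper entry is there;
    };
  };
};
Trace back from the cheapest entry of Table_T whose queues are all zero;
```
Figure 1: Dynamic program for the SCLSP

### 5.1. Correctness and running time

As in [16], an arithmetic operation or an evaluation of a cost function takes unit time.

**Theorem 1.** For fixed $L$, the SCLSP with stationary capacities and costs that are non-speculative with respect to the transfer is solvable in $O(T^{1+\kappa_1+\dots+\kappa_L})$ time.

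**Proof.** Consider two values of $Y^j_t$ with the same key. They differ by a multiple of $jc^*$. By Proposition 2(b), they differ by less than $c_1+\dots+c_j\le jc^*$. Hence they are equal, and a key determines the vector $Y_t$.

The possible continuations and their costs depend only on $t$ and $Y_t$. It is therefore safe to keep one cheapest entry per key. The algorithm finds a cheapest prompt solution, which is optimal by Proposition 1.

Station $j$ has at most $j(T+1)^{\kappa_j}$ keys. Each table is thus an array with at most $L!\,(T+1)^{\kappa_1+\dots+\kappa_L}$ cells. An entry has at most $2^L$ successors, each computed in $O(L^2)$ time, and there are $T$ tables to fill. ■

The algorithm of [16] instead loops over all plans of a level that are composed of ascending sequences. Its analysis bounds the time needed to produce these plans by $O(T^3)$. However, although there are only $O(T^2)$ sequences, they can be concatenated in exponentially many ways. For $L=1$, $D_t=1$ and $C^1=T$, each of the $2^{T-1}$ sets of production periods containing period 1 gives such a plan.

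For one level, a shortest path computation repairs this step. Section 6 shows that, under ETH, no repair achieves $O(T^{3L})$ for all $L$.

### 5.2. An example

Let $L=2$, $D=(3,2,4,2)$, $C^1=7$ and $C^2=5$. Levels 1 and 2 have set-up costs 8 and 3 and unit holding costs 1 and 2, respectively. In reversed time, $Y^0=(2,6,8,11)$, $c_1=5$ and $c_2=7$. Table 1 lists the vectors reached, showing only the terminal one for $t=4$.

| $t$ | $(Y^1_t,Y^2_t)$: least cost |
|---|---|
| 1 | (0,0): 4; **(2,0): 5**; (2,2): 11 |
| 2 | (2,0): 15; (2,2): 19; (5,0): 14; (5,5): 17; (6,0): 14; (6,2): 18; **(6,6): 16** |
| 3 | (5,0): 25; (5,5): 23; (6,0): 24; (6,2): 26; **(6,6): 20**; (7,2): 29; (7,7): 28; (8,2): 27; (8,5): 23; (8,6): 21; (8,7): 26; (8,8): 27 |
| 4 | **(11,11): 31** |

Table 1. The states of the example

The bold entries give the optimal plans $x^1=(5,0,6,0)$ and $x^2=(5,0,4,2)$, with cost 31.

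## 6. A lower bound for the SCLSP

In this section the stations are numbered $0,1,\dots,m$, and $A_t$ denotes the cumulative demand arriving at station 0. All our instances have costs of the form
$$\sum_jK_j\cdot(\text{number of active periods of } j)+\sum_{j,t}w^j_t\,(A_t-Y^j_t),\qquad K_j,\,w^j_t\ge0. \tag{4}$$
These are stationary set-up costs plus linear holding costs, the rate at station $j$ being $\sum_{i\ge j}w^i_t$. Transfers of types (N1) and (N2) add no active period and only increase $Y$. Hence (4) is non-speculative with respect to the transfer.

The idea is the following. Station 0 releases lots of size $M$. Station $j$ has a slightly smaller capacity $M-\delta_j$, so it falls behind by $\delta_j$ with each lot. With one extra set-up it catches up with station $j-1$, and thereby copies the lag of that station. The lags act as registers, and each register can store $\Omega(L\log T)$ bits.

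### 6.1. Register programs

A *program* has integer parameters $1\le z<m\le H$, positive integer coefficients $a_1,\dots,a_m$, and registers $R_1,\dots,R_m$ that are initially zero. We set $R_0=0$. The program is a sequence of instructions of two kinds.

- **Move**$(S,U)$. Here $S\subseteq\{1,\dots,m\}\setminus\{z+1\}$ contains no two consecutive numbers, and $U$ is a nonempty set of integers in $[-H,H]$. One value $u\in U$ is chosen, and $R_j:=R_{j-1}+a_ju$ for all $j\in S$.
- **Check**$(J)$. The amount $\sum_{j\in J}|R_j|$ is added to a *penalty*. Then $R_1,\dots,R_{\bar z}$ are reset to zero, where $\bar z$ is the *reach* of the check.

The last instruction is a check with $\bar z=m$ and $J\subseteq\{z+1,\dots,m\}$. Every other check has $\bar z=z$ and $J\subseteq\{1,\dots,z\}$. Each check immediately follows a move, has $J\neq\emptyset$, and satisfies $a_j=1$ for $\min J<j\le\bar z$. A *run* is a choice of $u$ for every move.

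**Proposition 3.** Let a program have $I$ instructions and largest coefficient $a$. In time polynomial in $I$, $H$ and $\log a$, we can compute a number $F^*$ and an SCLSP instance such that:

- the instance has $m+1$ levels, stationary capacities and costs of the form (4);
- $T=O(Im^2H)$, and all data are rationals of $O(m\log(IHa))$ bits;
- the optimal cost equals $F^*$ plus the least penalty of a run.

**Proof.** *Step 1: the lags simulate the registers.* We divide the horizon into blocks. Block $b$ has a *count* $n_b$ and a *shortfall* $\gamma_b$.

A move gives two blocks, with counts $3H-u$ and $3H+u$ and with shortfall zero. The first of these is called a *decision block*. A check gives $|J|+1$ blocks of count 1, whose shortfalls are fixed below. The sum $\bar n$ of all counts does not depend on the run. Put $\delta_0=0$ and
$$\delta_j=a_1+\dots+a_j\quad(j\le z),\qquad \delta_j=a_1+\dots+a_j+\bar n\delta_z\quad(j>z).$$
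For a given run, define the *lags* by $E^j_0=E^0_b=0$ and
$$E^j_b=E^{j-1}_b\quad\text{if } b \text{ is the decision block of a move with } j\in S, \tag{5}$$
$$E^j_b=\max\{0,\ E^j_{b-1}+n_b\delta_j-\gamma_b\}\quad\text{otherwise.} \tag{6}$$
For nonnegative shortfalls, induction on $b$ gives
$$0\le E^{j-1}_b\le E^j_b\le(n_1+\dots+n_b)\,\delta_j, \tag{7}$$
and the right side of (6) is an upper bound on $E^j_b$ in both cases.

The *nominal* lags are those obtained with $u=0$ in every move, whether or not $0\in U$. We fix the shortfalls check by check. Let $J=\{j_1<\dots<j_k\}$, and let $\theta_i$ be the nominal lag of $j_i$ just before the check. Put $\theta_0=\Gamma_0=0$ and $\Gamma_i=\theta_i+i\delta_{j_i}$. The $i$-th block of the check has shortfall $\Gamma_i-\Gamma_{i-1}$ for $i\le k$, and its last block has shortfall $\bar n\delta_{\bar z}$.

The second block of the preceding move widens every nominal gap $E^j-E^{j-1}$ by at least $3H$. Thus $\theta_i-\theta_{i-1}\ge3H$. Also $\delta_{\bar z}-\delta_{j_i}=\bar z-j_i\le H$. It follows that $\Gamma_i-\Gamma_{i-1}\ge3H+\delta_{j_i}\ge\delta_{\bar z}$. Together with (7), this gives, for every block of a check,
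$$\delta_{\bar z}\le\gamma_b\le\bar n\delta_{\bar z}. \tag{8}$$

Consequently, a check acts on the lags as follows.

- A lag with $j\le\bar z$ never increases during the check, and it is zero after the last block.
- For $j>\bar z$ we have $\gamma_b\le\bar n\delta_z<\delta_j$. The lag therefore increases by the same amount in all runs.

A move adds $6H\delta_j$ to $E^j$ when $j\notin S$. When $j\in S$, it ends with $E^j=E^{j-1}+(3H+u)a_j$. By induction, between instructions,
$$E^j=(\text{nominal lag of } j)+R_j. \tag{9}$$
After the $i$-th block of a check, (6), (8) and (9) give
$$E^{j_i}=\max\{0,\ \theta_i+R_{j_i}+i\delta_{j_i}-\Gamma_i\}=\max\{0,R_{j_i}\}, \tag{10}$$
where $R_{j_i}$ is the content before the check.

*Step 2: the instance and its reference solutions.* Put
$$M=4\bar n^2\delta_m,\qquad c_0=6HM,\qquad c_j=M-\delta_j\quad(j\ge1).$$
Each block consists of $2H+1$ periods followed by $m$ slots of $4H+1$ periods each.

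For a move, let $\varphi_1<\dots<\varphi_r$ be the numbers $(3H-u)M$ with $u\in U$, and let $\varphi_0=0$. The demand is $\varphi_i-\varphi_{i-1}$ in period $i\le r$ of the decision block, and $6HM-\varphi_r$ in the first period of the second block. Each block of a check has demand $M-\gamma_b$ in its first period. All other demands are zero.

Each run defines a *reference solution* $Y$. From here on, a subscript $b$ refers to the end of block $b$.

Station 0 serves its whole queue once per block. In a decision block it does so in the period $i$ with $\varphi_i=(3H-u)M$. In every other block it does so in the first period. It therefore serves $n_bM-\gamma_b$ units in block $b$.

For $j\ge1$ we prescribe $Y^j_b=Y^0_b-E^j_b$. Station $j$ must then serve
$$\Delta^j_b=n_bM-\gamma_b-E^j_b+E^j_{b-1}$$
units in block $b$. The upper bound given by (6) yields $\Delta^{j-1}_b\ge\min\{n_bM-\gamma_b,\ n_b(M-\delta_{j-1})\}$, also for $j=1$. Hence
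$$\gamma_b<\delta_j\ \Longrightarrow\ \Delta^{j-1}_b>n_bc_j. \tag{11}$$

We now compute the number of set-ups $\nu^j_b=\lceil\Delta^j_b/c_j\rceil$.

- In case (6), $n_bc_j\ge\Delta^j_b\ge n_bM-2\bar n\delta_m>(n_b-1)c_j$. Hence $\nu^j_b=n_b$. Moreover, $\Delta^j_b=n_bc_j$ if $E^j_b>0$.
- In case (5), $\Delta^j_b\ge\Delta^{j-1}_b>n_bc_j$ by (11). Also $\Delta^j_b\le n_bM+E^j_{b-1}\le n_bc_j+\bar n\delta_m\le(n_b+1)c_j$. Hence $\nu^j_b=n_b+1$.

Since $\nu^j_b\le4H+1$, station $j$ can make these set-ups in the $j$-th slot of the block. By (7), and because the final lags are zero, the resulting solution is feasible. The total number of set-ups of station $j$ is at most $2\bar n$ and is the same in all runs.

*Step 3: two counting facts.* A block is a *checkpoint* of station $j\ge1$ if (5) applies to $j$ in it, or if it ends a check with $j\le\bar z$. We also count $b=0$ as a checkpoint. At a checkpoint $Y^j_b=Y^{j-1}_b$, and the last block is a checkpoint of every station $j\geq1$.

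**(A)** Let $b'$ be the first checkpoint of $j$ after $b$. Serving $Y^{j-1}_{b'}-Y^{j-1}_b$ units at station $j$ requires at least $\nu^j_{b+1}+\dots+\nu^j_{b'}$ set-ups.

To prove this, let $n'=n_{b+1}+\dots+n_{b'}$. Suppose first that $b'$ ends a check. Then the sum of the $\nu$'s is $n'$. We have $Y^{j-1}_{b'}=Y^0_{b'}$ and $Y^{j-1}_b\le Y^0_b$, and by (8) all shortfalls together are at most $\bar n^2\delta_m<M$. The amount to be served thus exceeds $(n'-1)M\ge(n'-1)c_j$.

Suppose instead that $b'$ is a decision block. Then the sum of the $\nu$'s is $n'+1$. Each of the blocks $b+1,\dots,b'$ belongs to a move or to a check with $\bar z<j$, so its shortfall is below $\delta_j$. By (11), the amount exceeds $n'c_j$.

**(B)** Suppose that $b$ is not a checkpoint of $j$ and that $E^j_b>0$. If $b''$ is the last checkpoint before $b$, then $Y^j_b-Y^j_{b''}=(\nu^j_{b''+1}+\dots+\nu^j_b)\,c_j$.

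Indeed, (6) can give zero only inside a check with $j\le\bar z$. The lag then stays zero until the checkpoint ending that check. Hence the lag is positive in all of the blocks $b''+1,\dots,b$, and Step 2 gives the equality.

*Step 4: the costs.* Let $\Phi=\bar nM$, which bounds the total demand, and let $\Omega=10\bar n\Phi$. Put $\omega_{m+1}=1$ and, for $j=m,\dots,1$,
$$K_j=\Omega\,\omega_{j+1},\qquad \omega_j=\Omega K_j .$$
Station $j\ge1$ has weight $\omega_j$ in the last period of each of its checkpoints $b\ge1$. For each check and each $i\le k$, station $j_i$ has a *test weight* 2 in the last period of the $i$-th block. All other weights of stations $1,\dots,m$ are zero.

Fix $0\le j\le m$. In a reference solution, all test costs together with all costs of the stations $i>j$ amount to at most
$$2\bar n\Phi+\sum_{i>j}(2\bar nK_i+\bar n\Phi\,\omega_i)\le8\bar n\Phi\,\omega_{j+1}<\Omega\,\omega_{j+1}. \tag{12}$$

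Let $u_p$ be the value chosen in move $p$. The registers are linear in these values. By (9), the cost at each checkpoint is affine in them. By (10), each test costs $2\max\{0,R\}=|R|+R$. Thus the reference cost of stations $1,\dots,m$ is
$$\lambda_0+\sum_p\lambda_pu_p+\text{penalty}. \tag{13}$$
The constants $\lambda_p$ are computed by executing the program symbolically.

We choose the costs of station 0 so as to cancel the linear term. Put
$$\Xi=\Omega\omega_1+H\max_{p\ge1}|\lambda_p|,\qquad G=20H\Xi,\qquad K_0=3G/4.$$
Consider the decision block of move $p$. Let $G_i=G+\lambda_pu$, where $u$ corresponds to $\varphi_i$. Put $W_i=G_i/\varphi_i$ and $W_{r+1}=0$. In period $i\le r$, station 0 gets the weight $W_i-W_{i+1}$. This weight is nonnegative, since for $i<r$
$$\frac{\varphi_{i+1}}{\varphi_i}\ge1+\frac1{4H}\ge\frac{G+\Xi}{G-\Xi}\ge\frac{G_{i+1}}{G_i}.$$
With $P=\sum_i(W_i-W_{i+1})\varphi_i$, the reference cost of station 0 in this block is
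$$P+K_0-G_i\le P-G/4+\Xi. \tag{14}$$

In the first period of every other block, station 0 gets a weight $\omega_0$. Reference solutions pay nothing for this weight, and we take $\omega_0$ larger than the cost of one of them. The remaining weights of station 0 are zero.

By (13) and (14), every reference solution costs $F^*$ plus the penalty of its run, for a computable constant $F^*$. The stated bounds on size and construction time follow from the definitions.

*Step 5: some reference solution is optimal.* By Proposition 1 there is an integral optimal solution $Z$. By the choice of $\omega_0$, station 0 empties its queue in the first period of every non-decision block. It pays at least $K_0$ in each such block, and it starts every decision block with an empty queue.

In a decision block, let $i_1<\dots<i_q$ be the active periods of station 0 among the first $r$. Put $i_{q+1}=r+1$. Its holding cost in the block is at least
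$$P-\sum_{s=1}^q\varphi_{i_s}(W_{i_s}-W_{i_{s+1}}).$$
The last term of this sum is $G_{i_q}\le G+\Xi$. Since $\varphi_1\ge\varphi_r/2$, each other term is at most $(G+\Xi)-(G-\Xi)/2$. The cost of station 0 in the block is therefore at least:

- $P$, if $q=0$;
- $P-G/4-\Xi+(q-1)(G/4-3\Xi/2)\ge P-5\Xi/2$, if $q\ge2$;
- $P+G/2-\Xi$, if $q=1$ and the block has another active period;
- $P+K_0-G_{i_1}$, if $i_1$ is the only active period of the block.

Define a run by choosing the value that corresponds to $i_1$ in the fourth case, and any value otherwise. Let $Y$ be its reference solution.

In each of the first three cases, the cost exceeds (14) by at least $\Xi$. By (12), stations $1,\dots,m$ cost less than $\Xi$ in $Y$, so $Z$ would cost more than $Y$. Hence the fourth case always occurs. It follows that station 0 costs at least as much in $Z$ as in $Y$, and that $Z^0_b\le Y^0_b$ for all $b$.

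Now suppose that $Z^{j-1}_b\le Y^{j-1}_b$ for all $b$. At every checkpoint of $j$ we then have $Z^j_b\le Y^{j-1}_b=Y^j_b$. There are three cases.

1. *The inequality is strict at some checkpoint.* By integrality, the checkpoint costs of $j$ exceed their reference value by at least $\omega_j>2\bar nK_j+K_j$. By (12), stations $j,\dots,m$ together cost more in $Z$ than in $Y$.

2. *Equality holds at all checkpoints, but $Z^j_b>Y^j_b$ for some $b$.* By (A), $Z$ uses at least the reference number of set-ups between any two consecutive checkpoints. Let $b''<b<b'$ be the checkpoints surrounding $b$. Since $Y^j_b<Z^j_b\le Y^0_b$, we have $E^j_b>0$. By (B), $Z$ uses more set-ups than $Y$ in blocks $b''+1,\dots,b$. Since $Z^j_b\le Y^{j-1}_b$, (A) shows that it uses at least as many in blocks $b+1,\dots,b'$. The extra set-up costs $K_j$. By (12), stations $j,\dots,m$ again cost more in $Z$ than in $Y$.

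3. *Equality holds at all checkpoints, and $Z^j_b\le Y^j_b$ for all $b$.* By (A), $Z$ has at least as many set-ups at station $j$ as $Y$, and its holding cost there is no smaller. We continue with station $j+1$.

In every case, $Z$ costs at least as much as $Y$. ■

### 6.2. Programs that check a matrix

A *matrix problem* of order $g$ and range $N$ asks for a $g\times g$ matrix with entries in $\{0,\dots,N-1\}$. For every line (row or column) and all positions $\alpha,\beta\in\{1,\dots,g\}$, a nonempty relation is given. The entries at positions $\alpha$ and $\beta$ of that line must satisfy it. For $\alpha=\beta$, the relation contains only pairs of equal values.

**Proposition 4.** Given a matrix problem, we can construct in time polynomial in $g$ and $N$ a program with $m=40g$, $H=N^2+40g$, $O(g^3)$ instructions and coefficients at most $(3H+1)^{2g}$. The program has a run of penalty zero if and only if the matrix problem has a solution.

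**Proof.** Let $z=20g$ and $B=3H+1$. We split the registers into a lower zone $1,\dots,z$ and an upper zone $z+1,\dots,2z$. Within each zone we use the local numbers $1,\dots,20g$. For $s=2,\dots,2g$, the registers $2g+2s$, $12g-2s$ and $12g+2s$ have coefficient $B^s$. These registers are all distinct, and every other coefficient is 1.

*Sweeps.* A *sweep* of a zone starts with all its registers equal to zero and has $16g$ rounds. It carries $2g-1$ accumulators, of which the $i$-th is in register $2i+\rho$ after round $\rho$.

In round $\rho$, accumulator $i$ is advanced by including $2i+\rho$ in the set $S$ of one move. This adds the coefficient of that register times $u$ to the accumulator. Within a round, the registers written and the registers read have opposite parities. The advances of a round can therefore be grouped into moves and ordered freely.

To each pair $(\alpha,\beta)$ we assign accumulator $i=\beta-\alpha+g$ and three of its advances, listed in Table 2. All other advances are separate moves with $U=\{0\}$.

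| Value of $u$ | Round | Register written |
|---|---|---|
| $p_{\alpha\beta}$ | $4\alpha$ | $2g+2(\alpha+\beta)$ |
| $q_{\alpha\beta}$ | $10g-4\beta$ | $12g-2(\alpha+\beta)$ |
| $r_{\alpha\beta}$ | $10g+4\alpha$ | $12g+2(\alpha+\beta)$ |

Table 2. The three advances assigned to $(\alpha,\beta)$

At the end of the sweep, accumulator $i$ contains
$$\sum_{\beta-\alpha+g=i}B^{\alpha+\beta}(p_{\alpha\beta}+q_{\alpha\beta}+r_{\alpha\beta}).$$
The sweep closes with a check of the registers $2i+16g$. The exponents in each sum are distinct, and each bracket is an integer of absolute value below $B$. As in the positional encoding of Karp [12], the check has penalty zero exactly when
$$p_{\alpha\beta}+q_{\alpha\beta}+r_{\alpha\beta}=0\quad\text{for all }\alpha,\beta. \tag{15}$$

*One lower sweep checks one line.* Fix a line and a sign $\sigma=\pm1$. We group the advances as follows.

- For each $\alpha$, one move sets all the $p_{\alpha\beta}$ to $\sigma v_\alpha$, with $v_\alpha\in\{0,\dots,N-1\}$. We call it the *entry move* of position $\alpha$.
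- For each $\beta$, one move sets all the $q_{\alpha\beta}$ to $\sigma Nv'_\beta$, with $v'_\beta\in\{0,\dots,N-1\}$.
- Each $r_{\alpha\beta}$ has its own move, with $U=\{-\sigma(v+Nv'):(v,v')\text{ belongs to the relation of }(\alpha,\beta)\}$.

Equation (15) can be met exactly when every pair $(v_\alpha,v'_\beta)$ belongs to its relation. The relations with $\alpha=\beta$ force $v'=v$. Hence penalty zero is attainable exactly when $(v_1,\dots,v_g)$ satisfies all relations of the line. The closing check resets the lower zone.

*One upper sweep links rows and columns.* The whole program is a single upper sweep, into which we insert $2g$ lower sweeps.

In upper round $4\alpha$, we insert the lower sweep of row $\alpha$ with $\sigma=1$. To its entry move of position $\beta$ we add the upper register that receives $p_{\alpha\beta}$.

In upper round $10g-4\beta$, we insert the lower sweep of column $\beta$ with $\sigma=-1$. To its entry move of position $\alpha$ we add the upper register that receives $q_{\alpha\beta}$.

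The upper values $r_{\alpha\beta}$ are zero. For the upper sweep, (15) now says that row $\alpha$ and column $\beta$ have chosen the same value for entry $(\alpha,\beta)$. This proves the equivalence.

Local registers $1$ and $20g$ never belong to a set $S$, and all local registers above $16g$ have coefficient 1. The conditions of Section 6.1 therefore hold. Each of the $2g+1$ sweeps has $O(g^2)$ instructions. ■

### 6.3. The reduction from satisfiability

ETH asserts that, for some $\varepsilon>0$, 3-SAT with $n$ variables has no $O(2^{\varepsilon n})$ algorithm. By the sparsification lemma of Impagliazzo, Paturi and Zane [10], the same then holds, with another $\varepsilon$, when $n$ counts both variables and clauses.

We may also assume that each variable occurs in at most three clauses. To arrange this, replace its occurrences by copies joined in a cycle of implications, which changes $n$ by a constant factor. Clauses have at most three literals.

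The next proof uses the standard grouping of Boolean choices into large domains (see Cygan et al. [4, Chapter 14]). Its partition is a bipartite version of the greedy harmonious colouring of bounded-degree graphs (see McDiarmid and Luo [14]).

**Proposition 5.** Consider such a formula and an integer $g\ge1$. Let $s=\lceil\sqrt n\rceil$ and $\mu=\lceil(s+7)/g\rceil\,\lceil9s/g\rceil$. In time polynomial in $n$, $g$ and $7^\mu$, satisfiability reduces to a matrix problem of order $g$ and range $N=7^\mu$.

**Proof.** A variable shares a clause with at most six others. Colour the variables greedily with seven colours, so that variables in a common clause get different colours. Split the colour classes into at most $s+7$ *parts* of size at most $s$.

Two clauses *conflict* if they contain variables of a common part. A clause conflicts with fewer than $9s$ others. Hence the clauses can be divided greedily into at most $9s$ conflict-free *classes*. Between a part and a class there is at most one incidence of a variable with a clause.

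Distribute the parts evenly into $g$ groups, and do the same with the classes. There are at most $\mu$ incidences between variable group $\alpha$ and clause group $\beta$. Entry $(\alpha,\beta)$ of the matrix lists, for each of these incidences, one of the at most seven satisfying assignments of its clause. Such a list has at most $7^\mu$ possible values.

The relations accept only valid codes, and only equal codes when the two positions coincide. They also impose two conditions:

- in a row, two incidences of the same variable give it the same truth value;
- in a column, two incidences of the same clause list the same assignment.

All incidences of a variable lie in one row, and all incidences of a clause lie in one column. The matrix problem therefore has a solution exactly when the formula is satisfiable. If some relation is empty, we report that the formula is unsatisfiable. ■

**Theorem 2.** Consider the SCLSP with stationary capacities and the non-speculative costs (4).

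(a) Under ETH there are constants $\eta>0$ and $L_0$ such that, for every fixed $L\ge L_0$, no algorithm solves the instances with $L$ levels in $O(T^{\eta L^2})$ time. This holds even when all data have $O(\log T)$ bits.

(b) The problem is NP-hard when $L$ is part of the input.

**Proof.** (a) Let $L\ge41$ and $g=\lfloor(L-1)/40\rfloor$, so that $L\le80g$. Propositions 5, 4 and 3 turn a formula into an instance with $40g+1$ levels. Its optimal cost is $F^*$ if and only if the formula is satisfiable. To reach $L$ levels, we append cost-free stations whose capacity is the total demand.

For fixed $g$ we have $\mu=9n/g^2+O(\sqrt n)$ and $T=\Theta(N^2)$, and the data have $O(\log T)$ bits. Since $18\log_27<51$,
$$T\le2^{51n/g^2+O(\sqrt n)}.$$
The construction takes $O((nT)^d)$ time, where the exponent $d$ does not depend on $g$. An $O(T^{\eta L^2})$ algorithm would therefore decide the formula in time
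$$2^{\,51(6400\eta+d/g^2)\,n+O(\sqrt n)}.$$
Choose $\eta$ small and $L_0$ large, so that $51(6400\eta+d/g^2)<\varepsilon$ whenever $L\ge L_0$. This running time then contradicts ETH.

(b) Take $g=9s$. Then $\mu=1$ and $N=7$, and the three reductions run in time polynomial in $n$. ■

## 7. Conclusions and future research

For the SCLSP with stationary capacities and costs that are non-speculative with respect to the transfer, we have given an $O(T^{1+L(L+1)/2})$ algorithm for fixed $L$, with a smaller exponent when capacities repeat. Under ETH, the best possible exponent is $\Theta(L^2)$. The bound $O(T^{3L})$ of [16] is thus improved for up to four levels and for up to three distinct capacities. Under ETH, it is unattainable for large $L$ in general.

The constant $\eta$ given by our proof is small, and we do not determine the first $L$ at which the exponent $3L$ becomes impossible. Our hard instances also use time-varying holding rates and capacities that decrease towards the producer. It would be interesting to know whether an exponent linear in $L$ is possible for fully stationary costs, or for capacities that increase towards the producer.

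## References

[1] Ahmed S, He Q, Li S, Nemhauser GL. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. SIAM Journal on Optimization 2016;26:2059–2079.

[2] Bitran GR, Yanasse HH. Computational complexity of the capacitated lot size problem. Management Science 1982;28(10):1174–1186.

[3] Chung CS, Lin CHM. An $O(T^2)$ algorithm for the NI/G/NI/ND capacitated lot size problem. Management Science 1988;34(3):420–426.

[4] Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S. Parameterized Algorithms. Springer; 2015.

[5] Florian M, Klein M. Deterministic production planning with concave costs and capacity constraints. Management Science 1971;18(1):12–20.

[6] Florian M, Lenstra JK, Rinnooy Kan AHG. Deterministic production planning: algorithms and complexity. Management Science 1980;26(7):669–679.

[7] Goisque G, Rapine C. Polynomial time algorithm for multi-level in series capacitated lot-sizing problems with constant batch size. International Workshop on Lot Sizing, Hanover; 2016. hal-01522801.

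[8] Goisque G, Rapine C. An efficient algorithm for the 2-level capacitated lot-sizing problem with identical capacities at both levels. European Journal of Operational Research 2017;261(3):918–928.

[9] Hwang HC, Ahn HS, Kaminsky P. Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. Operations Research 2013;61(2):469–482.

[10] Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 2001;63(4):512–530.

[11] Kaminsky P, Simchi-Levi D. Production and distribution lot sizing in a two stage supply chain. IIE Transactions 2003;35(11):1065–1075.

[12] Karp RM. Reducibility among combinatorial problems. In: Miller RE, Thatcher JW (Eds), Complexity of Computer Computations, Plenum Press; 1972, pp. 85–103.

[13] Kulkarni K, Bansal M. Transportation and inventory planning in serial supply chain with heterogeneous capacitated vehicles. Management Science. doi:10.1287/mnsc.2022.04106.

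[14] McDiarmid C, Luo X. Upper bounds for harmonious colorings. Journal of Graph Theory 1991;15(6):629–636.

[15] Mehiri EM, Absi N, Suzanne E. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559; 2026.

[16] Piñeyro P, Viera O, Cancela H. An algorithm for the serial capacitated economic lot-sizing problem with non-speculative costs and stationary capacities. Reporte Técnico RT 10-10, PEDECIBA Informática, Universidad de la República; 2010.

[17] van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM. Integrated lot sizing in serial supply chains with production capacities. Management Science 2005;51(11):1706–1719.
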